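# UPPER AND LOWER CLASSES FOR THE GLOBAL ERRORS OF A RECURSIVE ESTIMATE OF A DENSITY AND ITS DERIVATIVES

Claude

*Autonomous unpublished manuscript*

## Summary

We study the recursive kernel estimate $f_n^{(p)}$ of the $p$th derivative of a density $f$. The data are i.i.d., the kernel is bounded, compactly supported and of order $r>p$, and the bandwidths are of exact order $i^{-a}$, $1/(2r+1)\le a<1$. We obtain integral tests that decide whether the standardized global error crosses a monotone boundary infinitely often. If $f^{(r)}$ is bounded and the kernel is Lipschitz, the uniform error, centered at a quantile, has a Gumbel limit, and two different series characterize its upper and lower classes. If $f^{(r)}\in L_2$, the Kolmogorov–Erdős series characterizes both classes for the integrated squared error. The bias is included, and no moment condition is imposed.

*Key words and phrases:* Recursive kernel estimate, density derivative, integral test, uniform error, integrated squared error.

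## 1. Introduction

Let $X_1,X_2,\dots$ be independent random variables with distribution function $F$ and density $f$. Given a kernel $K$, bandwidths $c_i$ and an integer $p\ge0$, the recursive estimate of $f^{(p)}$ is

$$f_n^{(p)}(x)=n^{-1}\sum_{i=1}^n c_i^{-(p+1)}K[(x-X_i)/c_i].$$

For $p=0$ it is due to Wolverton and Wagner [27] and Yamato [28]. Pointwise laws of the iterated logarithm were given by Wegman and Davies [26] and by Mokkadem, Pelletier and Slaoui [20]. We are concerned with global errors.

Consider first $\|f_n^{(p)}-f^{(p)}\|_\infty$, with $c_i$ of order $i^{-1/(2r+1)}$. Assuming that $f^{(r)}$ is bounded and continuous, $K$ is Lipschitz and $\mathrm E|X_1|^\delta<\infty$ for some $\delta>0$, Cheng [4] proved the almost sure bound $o(n^{-(r-p)/(2r+1)}\beta_n\log n)$ for every $\beta_n\to\infty$. Mokkadem, Pelletier and Thiam [21] later obtained uniform large and moderate deviations, and Formica, Ostrovsky and Sirota [11] gave tail bounds on compact sets. More is known for the ordinary kernel estimate. Its exact first order behavior was found by Silverman [23], Stute [25] and Giné and Guillou [12]; see also Einmahl and Mason [8]. A Gumbel limit for a weighted deviation goes back to Bickel and Rosenblatt [1].

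A first order law locates the uniform error up to a factor $1+o(1)$. Theorem 2.1 works on the scale of the actual fluctuations, which is smaller by a factor $\log n$. Under weaker conditions on $f$ than Cheng's, it gives necessary and sufficient conditions for a boundary to be crossed infinitely often, from either side. Nothing is assumed about the set where $f$ is maximal or about the shape of $f$ near that set.

Consider next $I_n=\|f_n^{(p)}-f^{(p)}\|_{L_2}^2$. For continuous $f^{(r)}\in L_2$ and the same bandwidths, Cheng showed that $n^\alpha I_n^{1/2}\to0$ almost surely whenever $\alpha<(r-p)/(2r+1)$. Risk bounds for $p=0$ are in Comte and Marie [6]. For the ordinary density estimate, Hall [15] proved a central limit theorem and Giné and Mason [13] a law of the iterated logarithm; Lu [19] treated wavelet estimates. Theorem 2.2 gives the full integral test for $I_n$, for every $p$ and without any smoothness of $K$. The endpoint rate and the law of the iterated logarithm, with its constant, are consequences.

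To our knowledge no integral test has been published for either error. The models for such statements are the tests of Erdős [9] and Feller [10] for partial sums, and the results of Révész [22] and Grill [14] on Wiener increments. We use Erdős's blocking method, strong approximation as in [23], and a martingale decomposition as in [15]. In place of exact tail asymptotics for Gaussian maxima, we use Ehrhard's inequality to determine their hazard rates. This is why the shape of $f$ plays no part.

## 2. Main results

Fix an integer $r>p$. As in Singh [24] and Cheng [4], $\mathcal K(p,r)$ consists of the bounded Borel functions $K$ that vanish off $[0,1]$ and satisfy $\int(-y)^jK(y)\,dy/j!=1\{j=p\}$ for $0\le j<r$. Throughout,

$$K\in\mathcal K(p,r),\qquad c_i=d_i\,i^{-a},\qquad \frac1{2r+1}\le a<1,\qquad 0<\underline d\le d_i\le\bar d<\infty. \tag{2.1}$$

The $c_i$ need not be monotone. Conditions on $f^{(r)}$ include local absolute continuity of $f^{(r-1)}$. We write $\log_2$ and $\log_3$ for iterated logarithms. The sequence $\psi_n\ge2$ is nondecreasing and otherwise arbitrary.

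Let $q_n$ be a quantile of order $e^{-1}$ of $\|f_n^{(p)}-f^{(p)}\|_\infty$, and put

$$s_n^2=\|f\|_\infty\|K\|_{L_2}^2\sum_{i=1}^nc_i^{-(2p+1)},\qquad u_n=(2a\log n)^{1/2},\qquad \lambda_n=u_n/s_n,$$

$$Z_n=n\lambda_n\big(\|f_n^{(p)}-f^{(p)}\|_\infty-q_n\big).$$

**THEOREM 2.1.** *Assume (2.1), that $K$ is Lipschitz on the real line, and that $f^{(r)}$ is bounded. Then*

(i) *$nq_n\sim s_nu_n$, and $\mathrm P(Z_n\le y)\to\exp(-e^{-y})$ for every $y$;*

(ii) *$\mathrm P(Z_n>\psi_n\ \text{i.o.})$ is $0$ or $1$ according as*

$$\sum_n\frac{\log n}{n}\,e^{-\psi_n}$$

*converges or diverges;*

(iii) *$\mathrm P(Z_n<-\log\psi_n\ \text{i.o.})$ is $0$ or $1$ according as*

$$\sum_n\frac{\log n}{n}\,\psi_n^2e^{-\psi_n}$$

*converges or diverges.*

The proof rests on Lemmas 2.1–2.5. We first fix notation that serves both theorems. The letters $C,c$ denote positive constants that may change from line to line. Let $\Phi$ be the standard normal distribution function and $\Psi=1-\Phi$. Put $K_i(x)=c_i^{-(p+1)}K(x/c_i)$, $\kappa=1+a(2p+1)$, and

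$$Y_i=K_i(\cdot-X_i)-K_i*f,\qquad b_i=K_i*f-f^{(p)},\qquad S_n=\sum_{i\le n}Y_i,\qquad B_n=\sum_{i\le n}b_i.$$

Then $n(f_n^{(p)}-f^{(p)})=S_n+B_n$ and $s_n^2\asymp n^\kappa$. Taylor's formula gives $\|b_i\|\le Cc_i^{r-p}\|f^{(r)}\|$ in either norm. Since $a\ge1/(2r+1)$,

$$\sum_{n<i\le m}\|b_i\|\le C(m^{\kappa/2}-n^{\kappa/2}),\qquad 0\le n\le m. \tag{2.2}$$

The same formula, with bandwidth one and a kernel in $\mathcal K(j,r)$, gives $|f^{(j)}(x)|\le C(1+\int_{x-1}^x|f^{(r)}|)$ for $j<r$. So $f$ is bounded in both theorems, and Lipschitz in Theorem 2.1.

We divide time into blocks:

$$N_k=\lfloor\exp(k^{5/4})\rfloor,\qquad \mathcal N_k=\{n:N_k<n\le N_{k+1}\},\qquad L=k^{5/4},\qquad w=k^{1/4}=L^{1/5}.$$

Estimates are for large $k$ and are uniform over $\mathcal N_k$. Note that $\log n=L+O(w)$ for $N_{k-1}\le n\le N_{k+1}$, that $\log(N_{k+1}/N_k)\asymp w$, and that $N_{k-1}/N_k\le e^{-w}$.

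We use the following form of the Chung–Erdős inequality [5]. If $A_1,\dots,A_R$ have probabilities of exact order $\pi$, and $\sum_{i'}\mathrm P(A_i\cap A_{i'})\le C(\pi+R\pi^2)$ for each $i$, then

$$\mathrm P\Big(\bigcup A_i\Big)\ge c\min(1,R\pi). \tag{2.3}$$

We also need two Gaussian facts (see Lifshits [18]). Let $\xi$ be the supremum of a bounded separable Gaussian process, not necessarily centered, with maximal variance $\sigma^2$. Then $\mathrm P(\xi>\operatorname{med}\xi+z)\le\Psi(z/\sigma)$ for $z\ge0$ (Borell [2]), and $t\mapsto\Phi^{-1}(\mathrm P(\xi\le t))$ is concave (Ehrhard [7]).

Lemmas 2.1–2.5 assume the conditions of Theorem 2.1. The set $J=\{x:f(x)\ge a\|f\|_\infty/100\}$ is then compact.

**LEMMA 2.1.** *On a suitable probability space there are independent Wiener processes $W_i$ and constants $\tilde c_i=c_i(1+O(i^{-c}))$ with the following property. Let $\tilde K_i(x)=\tilde c_i^{-(p+1)}K(x/\tilde c_i)$ and*

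$$G_n(x)=\sum_{i\le n}\int\tilde K_i(x-y)\,dW_i(F(y)).$$

*Then, with probability $1-O(n^{-2})$,*

$$\sup_J|S_n-G_n|\le n^{-c}s_n,\qquad \sup_{J^c}|S_n+B_n|\le s_nu_n/2.$$

PROOF. Let the functions $g_i$ vanish off a fixed interval $[0,D]$, be bounded by $Ci^{a(p+1)}$, and have Lipschitz constants at most $Ci^{a(p+2)}$. For a set $A$ put $v=\sup_{x\in A}\sum_{i\le n}\mathrm Eg_i^2(x-X_i)$. We claim that, with probability $1-O(n^{-2})$,

$$\sup_{x\in A}\Big|\sum_{i\le n}\{g_i(x-X_i)-\mathrm Eg_i(x-X_i)\}\Big|\le4(v\log n)^{1/2}+Cn^{a(p+1)}\log n. \tag{2.4}$$

Cut the line into unit intervals, and call one light if its $D$-neighborhood has probability below $n^{-4}$. With probability $1-O(n^{-2})$ no such neighborhood contains two observations. The sum is then $O(n^{a(p+1)})$ on all light intervals. There are $O(n^4)$ other intervals. On these, apply Bernstein's inequality at the $O(n^6)$ points of an $n^{-2}$-net of $A$, and use the Lipschitz bound between the points. This proves (2.4). Its last term is $O(s_nn^{-(1-a)/2}\log n)$.

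For $g_i=K_i$ and $A=J^c$ we have $v\le(a/100+o(1))s_n^2$. With (2.2), this gives the second assertion.

Put $\gamma=(1-a)/4$ and $\tilde c_i=\lceil c_i^{-\gamma}\rceil^{-1/\gamma}$. Then $\tilde c_i/c_i=1+O(i^{-a\gamma})$, and $\tilde c_1,\dots,\tilde c_n$ take $O(n^{a\gamma})$ distinct values. By (2.4) with $g_i=K_i-\tilde K_i$, replacing $K_i$ by $\tilde K_i$ changes $S_n$ by $O(n^{-c}s_n)$.

The theorem of Komlós, Major and Tusnády [17] (see also [3]) couples i.i.d. observations with independent Brownian bridges $\beta_i$ so that, for $n\ge2$ and $z>0$,

$$\mathrm P\Big\{\max_{m\le n}\sup_y\Big|\sum_{i\le m}[1\{X_i\le y\}-F(y)-\beta_i(F(y))]\Big|>(C\log n+z)\log n\Big\}\le Ce^{-cz}.$$

Apply it independently within each class of indices having a common $\tilde c_i$, and integrate by parts. Since $\tilde K_i$ has total variation $O(n^{a(p+1)})$, the total error is $O(n^{a\gamma+a(p+1)}\log^2n)=O(n^{-c}s_n)$, with probability $1-O(n^{-2})$.

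Finally put $W_i(t)=\beta_i(t)+t\xi_i$, with independent standard normal $\xi_i$. This adds the Gaussian process $\sum\xi_i\tilde K_i*f$. Each $\tilde K_i*f$ has supremum and Lipschitz constant $O(i^{ap})$. The added process is therefore $O(s_nn^{-a/2}\log n)$ on $J$, with probability $1-O(n^{-2})$. ∎

For $0\le n<m$, the process $G_m-G_n$ has variance at most $C(m^\kappa-n^\kappa)$. Its increment between $x$ and $x'$ has variance at most $C(m^\kappa-n^\kappa)m^{2a}|x-x'|^2$. Dudley's entropy bound and the inequalities of Borell and Lévy give, for a bounded interval $I$ and $z\ge0$,

$$\mathrm P\Big\{\max_{n\le l\le m}\sup_I|G_l-G_n|>C(m^\kappa-n^\kappa)^{1/2}\big([\log(2+m^a|I|)]^{1/2}+z\big)\Big\}\le2e^{-z^2}. \tag{2.5}$$

For $n\in\mathcal N_k$ put $H_n=G_n-G_{N_{k-1}}$. Uniformly in $x$,

$$\operatorname{Var}H_n(x)=s_n^2\{f(x)/\|f\|_\infty+O(e^{-w})\}. \tag{2.6}$$

Let $h=\max_{i>N_{k-1}}\tilde c_i=e^{-aL+O(w)}$ and $Q=\lceil L^{15}\rceil$. Delete from the line the intervals $(ih,(i+1)h)$ with $i\equiv i_0\pmod Q$, where $i_0$ will be chosen below. The nonempty intersections of $J$ with the remaining components are called *cells* and are denoted by $J_j$. There are at most $e^{aL+O(w)}$ of them. Put

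$$M_n=\|S_n+B_n\|_\infty,\qquad M_{n,j}=\sup_{J_j}|H_n+B_n|,\qquad M_n^*=\max_jM_{n,j}.$$

Distinct cells are at distance at least $h$, so the sequences $(M_{n,j})_{n\in\mathcal N_k}$ are independent for distinct $j$. Also, the families $(M_n^*)_{n\in\mathcal N_k}$ are independent as $k$ runs through integers of one parity.

**LEMMA 2.2.** *For a suitable nonrandom $i_0=i_0(k)$, with probability at least $1-L^{-2}$,*

$$|\max(M_n,s_nu_n/2)-\max(M_n^*,s_nu_n/2)|\le s_nL^{-2}\qquad\text{for all }n\in\mathcal N_k.$$

PROOF. By (2.5), $\sup_J|G_{N_{k-1}}|\le Cs_ne^{-w/2}L^{1/2}$ with probability $1-O(e^{-L})$. In view of Lemma 2.1, it remains to compare $\sup_J|H_n+B_n|$ with $M_n^*$.

Choose $O(wL^{10})$ times in $\mathcal N_k$ such that every $n\in\mathcal N_k$ has a chosen predecessor $n'$ with $1\le n/n'\le1+L^{-10}$. By (2.2) and (2.5), with probability $1-O(e^{-L/2})$, the functions $H_n+B_n$ and $H_{n'}+B_{n'}$ differ on $J$ by at most $Cs_nL^{-4}$ for all $n$.

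At each chosen time take the smallest maximizer of $|H_{n'}+B_{n'}|$ on $J$. The deleted sets for the $Q$ values of $i_0$ are disjoint. Hence, for some $i_0$, the probability that any of these maximizers is deleted is $O(wL^{10}/Q)=O(L^{-4})$. ∎

**LEMMA 2.3.** *There are constants $\mu_n=s_nu_n(1+O(L^{-2/5}))$ such that, with*

$$Z_{n,j}=\lambda_n(M_{n,j}-\mu_n),\qquad \nu_n(y)=\sum_j\mathrm P(Z_{n,j}>y),$$

*we have $\nu_n(0)=1$. On $|y|\le aL^{2/3}$ the function $\log\nu_n$ is Lipschitz, each term of $\nu_n(y)$ is at most $e^{-aL/2}$, and*

$$-(\log\nu_n)'(y)=1+O(L^{-1/3})\quad\text{a.e.} \tag{2.7}$$

PROOF. Let $\sigma_j^2=\max_{J_j}\operatorname{Var}H_n$, so that $cs_n\le\sigma_j\le s_n(1+O(e^{-w}))$. Put $\pi_j(t)=\mathrm P(M_{n,j}>t)$ and $g(t)=\Phi^{-1}(1-\pi_j(t))$. By (2.2) and (2.5), the median of $M_{n,j}$ is at most $t_0=Cs_nw^{1/2}$. For $t\ge t_0$,

$$(t-t_0)/\sigma_j\le g(t)\le t/\sigma_j.$$

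The left inequality is Borell's. For the right one, consider a point of maximal variance and the tail of $H_n$ having the sign of $B_n$ there. Since $g$ is concave, it follows that

$$1/\sigma_j\le g'(t)\le t/\{\sigma_j(t-t_0)\}\quad\text{a.e.}$$

Let $t=s_nu_n(1+\theta)$ with $|\theta|\le L^{-1/3}$. From $\pi_j=\Psi\circ g$ and Mills' ratio we obtain

$$\log\pi_j(t)=-\frac{t^2}{2\sigma_j^2}+O(L^{3/5}),\qquad -(\log\pi_j)'(t)=\frac t{\sigma_j^2}\,(1+O(L^{-2/5})). \tag{2.8}$$

At least $e^{aL-O(w)}$ cells come within $1/L$ of a fixed mode of $f$. By (2.6), these have $\sigma_j=s_n(1+O(1/L))$. Consequently

$$\log\sum_j\pi_j(t)=-2aL\theta+O(L^{3/5}).$$

The sum therefore equals one at a point $\mu_n$ of the stated form, and the levels $\mu_n+y/\lambda_n$, $|y|\le aL^{2/3}$, lie in the range considered.

By (2.8), the cells with $\sigma_j<s_n(1-L^{-1/3})$ contribute a fraction at most $\exp(-cL^{2/3})$ of the sum, and their hazard rates are $O(\lambda_n)$. All other cells have hazard rate $\lambda_n(1+O(L^{-1/3}))$. This proves (2.7). The bound on each term follows from (2.8). ∎

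Put $Z_n^*=\max_jZ_{n,j}$. By Lemma 2.3 and the independence of the cells, for $|y|\le5\log L$,

$$\nu_n(y)=e^{-y}(1+O(L^{-1/4})),\qquad \mathrm P(Z_n^*\le y)=\exp\{-e^{-y}(1+O(L^{-1/4}))\}. \tag{2.9}$$

The next lemma describes the dependence in time.

**LEMMA 2.4.** *Let $n<m$ belong to $\mathcal N_k$, let $\tau=L\log(m/n)\ge L^{-1/4}$, and let $|y|\le4\log L$.*

(a) *For each fixed $T$ there is a $C$ such that, if $\tau\le T$,*

$$e^{-y-C\sqrt\tau}\le\sum_j\mathrm P\Big(\min_{n\le l\le m}Z_{l,j}>y\Big)\le\sum_j\mathrm P\Big(\max_{n\le l\le m}Z_{l,j}>y\Big)\le e^{-y+C\sqrt\tau}.$$

(b) $\sum_j\mathrm P(Z_{n,j}>y,\ Z_{m,j}>y)\le Ce^{-y-c\tau}+e^{-\sqrt L}.$

(c) $\sum_j\mathrm P(Z_{n,j}\le y<Z_{m,j})\ge ce^{-y}\min(1,\sqrt\tau).$

PROOF. Suppose first that $\tau\le L^{5/8}$. For $n\le l\le m$ put $\zeta_{l,j}=\lambda_n(M_{l,j}-\mu_n)$ and $\delta_l=\lambda_n(\mu_l-\mu_n)$. Then

$$Z_{l,j}>y\iff\zeta_{l,j}>\delta_l+y\lambda_n/\lambda_l,\qquad \lambda_n/\lambda_l=1+O(\tau/L). \tag{2.10}$$

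Only indices with $\tilde c_i\ge|x-x'|$ contribute to the covariance of $H_n(x)$ and $H_n(x')$. So we can fix $D$ such that $\operatorname{Var}(H_n(x)\pm H_n(x'))\le3s_n^2$ whenever $|x-x'|\ge Dn^{-a}$.

Let $\mathcal G_n=\sigma(W_1,\dots,W_n)$, and let $x_j$ be the smallest point of $J_j$ at which $M_{n,j}$ is attained. Put

$$\Delta_l=H_l+B_l-H_n-B_n,\qquad V_j=\lambda_n\max_{n\le l\le m}\ \sup_{|x-x_j|\le Dn^{-a}}|\Delta_l(x)|.$$

We have $\lambda_n^2(m^\kappa-n^\kappa)\asymp\tau$, and $\lambda_n\|B_l-B_n\|_\infty\le C\tau L^{-1/2}$ by (2.2). Hence (2.5) gives

$$\mathrm P\{V_j>C\sqrt\tau(1+z)\mid\mathcal G_n\}\le2e^{-z^2}. \tag{2.11}$$

Given $\mathcal G_n$, the variable $\lambda_n(H_m-H_n)(x_j)$ is centered normal, with variance at least $c\tau$ because $x_j\in J$. Evaluating $H_m+B_m$ at $x_j$ and using $\Psi(t)\ge ce^{-t^2}$, we find a constant $C_1$ such that

$$\mathrm P(\zeta_{m,j}>Z_{n,j}+z\mid\mathcal G_n)\ge c\exp(-C_1z^2/\tau),\qquad z\ge0. \tag{2.12}$$

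Let $E_j$ be the event that at least one of the following holds:

- $|H_n+B_n|>0.95s_nu_n$ at two points of $J_j$ at distance at least $Dn^{-a}$;
- $\max_l\sup_{J_j}|\Delta_l|>0.04s_nu_n$.

By Borell's inequality for $\pm H_n(x)\pm H_n(x')$, the first has probability at most $\exp\{-(1.9^2/6-o(1))u_n^2\}\le e^{-1.2aL}$. By (2.5), the second has probability at most $\exp(-cL^{11/8})$. Thus $\sum_j\mathrm P(E_j)\le e^{-cL}$.

Off $E_j$, a maximum $M_{l,j}$ exceeding $0.99s_nu_n$ must be attained within $Dn^{-a}$ of $x_j$. Therefore

$$\zeta_{l,j}\ge Z_{n,j}-V_j\ \text{ always},\qquad \zeta_{l,j}\le\max(Z_{n,j}+V_j,\,-aL^{2/3})\ \text{ off }E_j. \tag{2.13}$$

*Proof of (a).* By (2.11), $V_j$ is conditionally stochastically dominated by $\sqrt\tau V$, where $V\ge0$ is a fixed variable with a Gaussian tail. So for $|y|\le5\log L$,

$$\mathrm E\,\nu_n(y+\sqrt\tau V)\le\sum_j\mathrm P(\min_l\zeta_{l,j}>y)\le\sum_j\mathrm P(\max_l\zeta_{l,j}>y)\le\mathrm E\,\nu_n(y-\sqrt\tau V)+e^{-cL}.$$

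The event $V>L^{3/5}$ has probability at most $\exp(-cL^{6/5})$, which is negligible even after multiplication by the number of cells. Off this event, (2.7) shows that $\nu_n(y\pm\sqrt\tau V)/\nu_n(y)$ lies between $e^{-2\sqrt\tau V}$ and $e^{2\sqrt\tau V}$. By (2.9) and $\tau\ge L^{-1/4}$, both sums lie between $e^{-y-C\sqrt\tau}$ and $e^{-y+C\sqrt\tau}$.

Since $\sum_j\mathrm P(\zeta_{l,j}>\delta_l)=1$, this forces

$$|\delta_l|\le C\sqrt\tau\qquad(\tau\le T). \tag{2.14}$$

Now (a) follows from (2.10).

*Proof of (b).* For bounded $\tau$ the claim follows from (2.9). Let $T\le\tau\le L^{5/8}$, and put $\beta=1/(16C_1)$. By (2.7) and (2.12),

$$\sum_j\mathrm P(\zeta_{m,j}>\beta\tau)\ge c\,\nu_n(-\beta\tau)e^{-4C_1\beta^2\tau}\ge ce^{\beta\tau/4}>1$$

if $T$ is large. Hence $\delta_m>\beta\tau$, and by (2.10) the inequality $Z_{m,j}>y$ implies $\zeta_{m,j}>y+\beta\tau/2$. Off $E_j$, by (2.13), this requires $Z_{n,j}>y+\beta\tau/4$ or $V_j>\beta\tau/4$. By (2.7) and (2.11), the sum in (b) is at most $C\nu_n(y)e^{-c\tau}+e^{-cL}$.

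If $\tau>L^{5/8}$, then $s_n/s_m\le1-cL^{-3/8}$. The variables $\pm H_n(x)/s_n\pm H_m(x')/s_m$, $x,x'\in J_j$, have variance at most

$$2+2s_n/s_m+O(e^{-w})\le4(1-cL^{-3/8}),$$

and their supremum has median $O(w^{1/2})$. On the event in (b) this supremum exceeds $2(2aL)^{1/2}(1-CL^{-2/5})$. By Borell's inequality, the probability is at most $\exp(-aL-cL^{5/8})$. Summing over the cells completes the proof of (b).

*Proof of (c).* For $\tau$ above a large constant, subtract (b) from $\nu_m(y)$. For bounded $\tau$, (2.7) gives

$$\sum_j\mathrm P(y-\sqrt\tau<Z_{n,j}\le y)\ge c\sqrt\tau\,e^{-y}.$$

On each of these events, (2.10), (2.12) and (2.14) show that $\mathrm P(Z_{m,j}>y\mid\mathcal G_n)\ge c$. ∎

**LEMMA 2.5.** *Uniformly for $0\le y\le4\log L$ and $1\le\psi\le4\log L$,*

$$\mathrm P\Big(\max_{\mathcal N_k}Z_n^*>y\Big)\asymp\min(1,k^{3/2}e^{-y}),\qquad \mathrm P\Big(\min_{\mathcal N_k}Z_n^*\le-\log\psi\Big)\asymp\min(1,k^{3/2}\psi^2e^{-\psi}).$$

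PROOF. Divide $\mathcal N_k$ by points $n_i$ with $L\log(n_{i+1}/n_i)\asymp1$. Their number is of order $Lw=k^{3/2}$. Lemma 2.4(a) gives the first upper bound. The events $A_i=\{Z_{n_i}^*>y\}$ have probabilities of order $e^{-y}$. Separating equal cells from distinct ones, we get from Lemma 2.4(b)

$$\mathrm P(A_i\cap A_{i'})\le Ce^{-y-c|i-i'|}+Ce^{-2y}.$$

The first lower bound follows from (2.3).

For the second relation put $y=-\log\psi$ and take $L\log(n_{i+1}/n_i)\asymp\psi^{-2}$. There are now of order $k^{3/2}\psi^2$ points. If $Z_l^*\le y$ for some $l\in[n_i,n_{i+1}]$, then no cell stays above $y$ throughout that interval. By independence and Lemma 2.4(a), this has probability at most $\exp(-\psi e^{-C/\psi})\le Ce^{-\psi}$. The upper bound follows.

By (2.9), the events $A_i=\{Z_{n_i}^*\le y\}$ have probabilities of order $e^{-\psi}$. Moreover,

$$\mathrm P(A_i\cap A_{i'})\le\exp\Big\{-\sum_j\mathrm P(Z_{n_i,j}>y\ \text{or}\ Z_{n_{i'},j}>y)\Big\}.$$

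By Lemma 2.4(c), this is at most $C\exp\{-\psi-c\min(\psi,|i-i'|^{1/2})\}$. Summing over $|i-i'|\le\psi^3$ gives $O(e^{-\psi})$. If $|i-i'|>\psi^3$, then $\tau\ge c\psi$, and Lemma 2.4(b) gives the bound $C\exp(-2\psi+C\psi e^{-c\psi})\le Ce^{-2\psi}$. Apply (2.3) again. ∎

PROOF OF THEOREM 2.1. Lemma 2.2 and (2.9) give

$$\mathrm P\{\lambda_n(M_n-\mu_n)\le y\}=\exp(-e^{-y})+O(L^{-1/4})$$

uniformly for bounded $y$. Hence $\lambda_n(nq_n-\mu_n)=O(L^{-1/4})$, and (i) follows. Since $\sum_kL^{-2}<\infty$, almost surely for large $n$

$$|\max(Z_n,-\sqrt L)-\max(Z_n^*,-\sqrt L)|\le CL^{-1/4}. \tag{2.15}$$

We have $\sum_{\mathcal N_k}n^{-1}\log n\asymp k^{3/2}$. By monotonicity, each series in the theorem converges exactly when the corresponding series

$$\sum_kk^{3/2}e^{-\psi_{N_k}},\qquad \sum_kk^{3/2}\psi_{N_k}^2e^{-\psi_{N_k}}$$

does. Here $\psi_{N_k}$ may be replaced by $\psi_{N_{k+1}}$. A bounded change in $\psi_{N_k}$ does not affect convergence, and both series converge if $\psi_{N_k}$ is replaced by $4\log L$.

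In the convergent cases, apply Lemma 2.5 with $y$, respectively $\psi$, equal to $\min(\psi_{N_k},4\log L)-1$. By the Borel–Cantelli lemma, only finitely many of the block events occur.

In the divergent cases use the value $\psi_{N_{k+1}}+1$, keeping only those $k$ for which it is at most $4\log L$. The probabilities in Lemma 2.5 have a divergent sum over the even or over the odd $k$. By independence, infinitely many of the block events occur almost surely.

The shift by one changes the level by $1$ in (ii), and by at least $c/\log L$ in (iii). Both exceed the error in (2.15), so the conclusions pass from $Z_n^*$ to $Z_n$. ∎

*Remarks.* (a) Parts (ii) and (iii) give, almost surely,

$$\limsup_{n\to\infty}\frac{Z_n-2\log_2n}{\log_3n}=1,\qquad \liminf_{n\to\infty}\,(Z_n+\log_3n)=-\log2.$$

(b) In particular $n\|f_n^{(p)}-f^{(p)}\|_\infty\sim s_nu_n$ almost surely. For $c_i=d\,i^{-1/(2r+1)}$ this reads

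$$\frac{n^{(r-p)/(2r+1)}}{(\log n)^{1/2}}\,\|f_n^{(p)}-f^{(p)}\|_\infty\to\left\{\frac{\|f\|_\infty\|K\|_{L_2}^2}{(r+p+1)\,d^{2p+1}}\right\}^{1/2}.$$

This by-product is the recursive counterpart of the laws in [12] and [25]. It replaces the factor $\beta_n\log n$ of [4] by the exact one.

(c) The centering $q_n$ is not given in closed form, since it absorbs the bias and the shape of $f$ near its modes. Condition (2.1) contains the bandwidths for which [4] states explicit rates. It does not contain all sequences admitted in the general bound of [4], nor $c_i=(\log i/i)^{1/(2r+1)}$, for which bias and noise have the same order in the uniform norm. No test is claimed for those sequences.

We turn to the integrated squared error $I_n$.

**THEOREM 2.2.** *Assume (2.1) and $f^{(r)}\in L_2(-\infty,\infty)$. Then*

$$\mathrm EI_n\asymp n^{a(2p+1)-1},\qquad \operatorname{Var}I_n\asymp n^{a(4p+1)-2}.$$

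*For either choice of sign,*

$$\mathrm P\{\pm(I_n-\mathrm EI_n)>\psi_n(\operatorname{Var}I_n)^{1/2}\ \text{i.o.}\}$$

*is $0$ or $1$ according as $\sum_nn^{-1}\psi_ne^{-\psi_n^2/2}$ converges or diverges.*

The proof uses Lemmas 2.6–2.8, which assume the conditions of this theorem. Norms and inner products of functions are now those of $L_2$. Put $\omega=2+a(4p+1)$ and $\mathcal F_n=\sigma(X_1,\dots,X_n)$, and let $\Gamma_i$ be the covariance operator of $Y_i$. Since $f$ is bounded and $\int|K_i|\le Ci^{ap}$, Young's inequality gives

$$\|Y_i\|\le Ci^{a(p+1/2)},\qquad \|\Gamma_i\|\le Ci^{2ap}. \tag{2.16}$$

We have

$$T_n:=n^2(I_n-\mathrm EI_n)=\sum_{i\le n}(\|Y_i\|^2-\mathrm E\|Y_i\|^2)+2\sum_{i<j\le n}\langle Y_i,Y_j\rangle+2\langle S_n,B_n\rangle.$$

For $n\in\mathcal N_k$ define $S_j'=S_j-S_{N_{k-1}}$ and

$$T_n^*=2\sum_{N_{k-1}<j\le n}\langle Y_j,S_{j-1}'+B_n\rangle,\qquad \sigma_n^2=\operatorname{Var}T_n^*,\qquad U_n=T_n^*/\sigma_n. \tag{2.17}$$

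The families $(U_n)_{n\in\mathcal N_k}$ are independent as $k$ runs through integers of one parity.

**LEMMA 2.6.** *The $j$th term of $T_n^*$ has variance at most $Cn^{\omega-1}$, and at least $cj^{\omega-1}$ if $j\ge N_k/2$. Moreover $\sigma_n^2\asymp n^\omega$, $\operatorname{Var}T_n=\sigma_n^2(1+O(e^{-w/2}))$, and almost surely $|T_n-T_n^*|\le\sigma_n/L$ for large $n$.*

PROOF. By (2.16), $\mathrm E\langle Y_i,Y_j\rangle^2\le Cj^{\omega-2}$ for $i<j$. By (2.2), $\langle\Gamma_jB_n,B_n\rangle\le Cn^{\omega-1}$ for $j\le n$. Orthogonality gives the upper bound.

For the lower bound let $j/2\le i<j$. Since $\|K_i*f\|_\infty\le Ci^{ap}$,

$$\langle Y_i,Y_j\rangle=\chi(X_i-X_j)+O(j^{2ap}),\qquad \chi(z)=\int K_i(x-z)K_j(x)\,dx.$$

The function $\chi$ is supported in $|z|\le Cj^{-a}$, and the density of $X_i-X_j$ is continuous and positive at zero. For large $j$, Plancherel's identity therefore gives

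$$\mathrm E\chi^2(X_i-X_j)\ge c\int\chi^2\ge cj^{a(4p+1)}\int|\hat K(tc_i/c_j)\hat K(t)|^2dt.$$

The last integral is continuous in the ratio $c_i/c_j$, which stays in a compact subset of $(0,\infty)$. It is positive because $\hat K$ is entire and not identically zero. Thus $\mathrm E\langle Y_i,Y_j\rangle^2\ge cj^{\omega-2}$. The lower bound follows, and so does $\sigma_n^2\asymp n^\omega$.

The difference $T_n-T_n^*$ has three parts.

- The diagonal sum is a martingale with terms $O(i^{2ap})$, because $\|K_i(\cdot-X_i)\|$ is not random.
- The pairs with $i\le N_{k-1}$ form a martingale in $n$, with variance $O(N_{k-1}n^{\omega-1})$.
- The term $2\langle S_{N_{k-1}},B_n\rangle$ is dominated by the increasing sequence $2\sum_{i\le n}|\langle S_{N_{k-1}},b_i\rangle|$. By (2.2) and (2.16), this has second moment $O(N_{k-1}n^{\omega-1})$.

Doob's inequality gives $\mathrm E\max_{N_k<l\le n}|T_l-T_l^*|^2\le Ce^{-w}n^\omega$, which proves the variance assertion. Splitting $\mathcal N_k$ into $O(w)$ dyadic ranges, we also get

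$$\mathrm P\Big(\max_{\mathcal N_k}|T_n-T_n^*|/\sigma_n>1/L\Big)\le CwL^2e^{-w},$$

and this is summable in $k$. ∎

**LEMMA 2.7.** *Let $U$ be $\pm U_n$ or $\pm(U_n+U_m)$, where $n,m\in\mathcal N_k$. Then for $x\ge1$,*

$$|\mathrm P(U>x)-\Psi(x/(\operatorname{Var}U)^{1/2})|\le e^{-cL}.$$

PROOF. Put $N=e^L$, and let $\lesssim$ denote inequality up to a factor $e^{O(w)}$. We can write $U$ as a sum of martingale differences

$$D_j=\langle Y_j,A_j\rangle,\qquad A_j=\theta_jS_{j-1}'+g_j,\qquad N_{k-1}<j\le N_{k+1},$$

where $\theta_j$ and $g_j$ are nonrandom, $\theta_j^2\lesssim N^{-\omega}$ and $\|g_j\|^2\lesssim N^{-1-2ap}$. By (2.16), $\mathrm E\|S_j'\|^4\lesssim N^{2\kappa}$. Hence $\mathrm E\|A_j\|^4\lesssim N^{-2-4ap}$, and

$$\sum_j\mathrm ED_j^4\lesssim N\cdot N^{a(2p+1)}\cdot N^{2ap}\cdot N^{-2-4ap}=N^{a-1}.$$

Expand $\mathrm E(D_j^2\mid\mathcal F_{j-1})=\langle\Gamma_jA_j,A_j\rangle$ in the $Y_i$. By (2.16), its three random parts have the following variances:

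- off-diagonal part: $\lesssim N^{-2\omega}N^2N^{4ap}N^{\omega-2}=N^{-2-a}$;
- diagonal part: $\lesssim N^{-2\omega}N\,N^{4ap}N^{2a(2p+1)}=N^{-3}$;
- linear part: $\lesssim N^{-\omega}N\,N^{6ap}N^{-1-2ap}=N^{-2-a}$.

By Minkowski's inequality, $\Sigma=\sum_j\mathrm E(D_j^2\mid\mathcal F_{j-1})$ satisfies $\operatorname{Var}\Sigma\lesssim N^{-a}$.

The theorem of Heyde and Brown [16] bounds the Kolmogorov distance between $U/(\operatorname{Var}U)^{1/2}$ and the standard normal law by

$$C\Big\{\Big(\sum_j\mathrm ED_j^4+\operatorname{Var}\Sigma\Big)\Big/(\operatorname{Var}U)^2\Big\}^{1/5}.$$

This proves the claim when $\operatorname{Var}U\ge N^{-\min(a,1-a)/4}$. Otherwise both terms in the claim are at most $\operatorname{Var}U$, by Chebyshev's inequality. ∎

**LEMMA 2.8.** *For either sign, uniformly for $\log L\le y^2\le9\log L$ with $y>0$,*

$$\mathrm P\Big(\max_{\mathcal N_k}\pm U_n>y\Big)\asymp k^{1/4}ye^{-y^2/2}.$$

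PROOF. The two signs are treated alike, and we take the positive one. Divide $\mathcal N_k$ by points $n_i$ with $\log(n_{i+1}/n_i)\asymp y^{-2}$. Their number is $R\asymp wy^2$. Put $\pi=y^{-1}e^{-y^2/2}$.

Let $n=n_i\le l\le m=n_{i+1}$. Then

$$T_l^*=\mathrm E(T_m^*\mid\mathcal F_l)-2\langle S_l',B_m-B_l\rangle.$$

By (2.2) and (2.16), the last term has standard deviation $O(\sigma_my^{-2})$. With Lemma 2.6, this gives $\sigma_l=\sigma_m(1+O(y^{-2}))$.

For a fixed function $b$, the inequalities of Bernstein and Doob bound the $L_{y^2}(\mathrm P)$ norm of $\max_{n\le l\le m}|\langle S_l',b\rangle|$ by

$$C(ym^{1/2+ap}+y^2m^{a(p+1/2)})\|b\|\le Cym^{1/2+ap}\|b\|.$$

Sum this over $b=b_{n+1},\dots,b_m$, and use (2.2) and Markov's inequality. With probability at least $1-e^{-y^2}$ we get $\max_l|\langle S_l',B_m-B_l\rangle|\le C\sigma_m/y$. On that event, $U_l>y$ implies $\mathrm E(U_m\mid\mathcal F_l)>y-C/y$. Doob's inequality now yields

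$$\mathrm P\Big(\max_{n\le l\le m}U_l>y\Big)\le e^{-y^2}+y\,\mathrm E\big(U_m-y+(C+1)/y\big)_+\le C\pi.$$

In the last step we integrated the tail of $U_m$. By Lemma 2.7 and Chebyshev's inequality, it differs from $\Psi(x)$ by at most $\min(e^{-cL},x^{-2})$. Summation over $i$ gives the upper bound.

For $n<m$ in $\mathcal N_k$, let $\rho$ be the correlation of $U_n$ and $U_m$. Then $\rho^2\le\operatorname{Var}\mathrm E(U_m\mid\mathcal F_n)$. The bounds on the terms of (2.17) therefore give

$$\rho^2\le Cn/m,\qquad 1-\rho^2\ge c\{1-(n/m)^\omega\}.$$

For the pair $n_i,n_{i'}$ this means $1-\rho\ge c\min(1,|i-i'|/y^2)$, and $\rho\le1/3$ when $|i-i'|\ge Cy^2$.

By Lemma 2.7, the events $A_i=\{U_{n_i}>y\}$ have probabilities of order $\pi$, and

$$\mathrm P(A_i\cap A_{i'})\le\mathrm P(U_{n_i}+U_{n_{i'}}>2y)\le C\pi\exp\Big\{-\frac{y^2(1-\rho)}{2(1+\rho)}\Big\}+e^{-cL}.$$

The sum over $|i-i'|<Cy^2$ is $O(\pi)$. The remaining sum is $O(\pi Re^{-y^2/4})=O(\pi wy^2L^{-1/4})=o(\pi)$. Since $R\pi\to0$, (2.3) gives the lower bound. ∎

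PROOF OF THEOREM 2.2. We have $\mathrm E\|Y_i\|^2\sim c_i^{-(2p+1)}\|K\|^2$ and $\|B_n\|^2=O(n^\kappa)$, so $\mathrm EI_n\asymp n^{\kappa-2}$. Lemma 2.6 gives the order of the variance. It also shows that, almost surely,

$$(I_n-\mathrm EI_n)/(\operatorname{Var}I_n)^{1/2}=U_n(1+O(e^{-w/2}))+O(1/L). \tag{2.18}$$

The series in the theorem converges exactly when $\sum_kk^{1/4}\psi_{N_k}\exp(-\psi_{N_k}^2/2)$ does. Convergence is unaffected if $\psi_{N_k}$ is replaced by $\psi_{N_{k+1}}$, or changed by $\pm1/\psi_{N_k}$. The series converges if $\psi_{N_k}$ is replaced by $3(\log L)^{1/2}$.

In the convergent case, monotonicity gives $k^{5/4}\exp(-\psi_{N_k}^2/2)=O(1)$, that is, $\psi_{N_k}^2\ge2\log L-C$. So Lemma 2.8 applies with

$$y_k=\min\{\psi_{N_k}-1/\psi_{N_k},\ 3(\log L)^{1/2}\}.$$

The Borel–Cantelli lemma and (2.18) show that the probability in the theorem is zero.

In the divergent case take

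$$y_k=\max\{\psi_{N_{k+1}}+1/\psi_{N_{k+1}},\ (\log L)^{1/2}\}.$$

Then $\sum k^{1/4}y_ke^{-y_k^2/2}=\infty$. This is clear if the first entry is eventually the larger one. Otherwise, since $y_k$ is nondecreasing, the $k$th partial sum is at least $ck^{5/4}k^{-5/8}$ for infinitely many $k$. Discard those $k$ with $y_k^2>9\log L$, which contribute a finite sum. By Lemma 2.8 and independence along one parity, $\max_{\mathcal N_k}\pm U_n>y_k$ infinitely often, almost surely. By (2.18), the probability in the theorem is one. ∎

*Remarks.* (a) For either sign, almost surely,

$$\limsup_{n\to\infty}\frac{\pm(I_n-\mathrm EI_n)}{(2\operatorname{Var}I_n\,\log_2n)^{1/2}}=1.$$

More precisely, the boundary $\psi_n^2=2\log_2n+\theta\log_3n$ is crossed infinitely often if and only if $\theta\le3$.

(b) It follows that $I_n/\mathrm EI_n=1+O((n^{-a}\log_2n)^{1/2})$ almost surely, and this order cannot be improved. For $a=1/(2r+1)$, the quantity $n^{(r-p)/(2r+1)}\|f_n^{(p)}-f^{(p)}\|_{L_2}$ thus lies eventually between two positive constants. The exponent left out in Theorem 2.3 of [4] is therefore the exact one.
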